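# Deciding Expressibility in ATL and Robust ATL for Specifications with Proper Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking takes polynomial time for Alternating-Time Temporal Logic (ATL) and its robust extension rATL, but is 2ExpTime-complete for ATL\* and rATL\*. We ask which specifications can be rewritten in the cheaper logics. We work over all finite concurrent game structures for a fixed set of agents. The coalitions in a specification must be *proper*, that is, neither empty nor the set of all agents. The rewriting may use any coalition.

We prove that it is decidable whether such a specification is expressible in ATL, and whether it is expressible in rATL. The specification may be given in ATL\*, in rATL\* with a truth value, or in the alternating-time μ-calculus, with arbitrary nesting. The proof rests on a subformula property: if a rewriting exists, one can be assembled from the states of an automaton for the specification. For ATL\* specifications with proper coalitions, doubly exponentially many strategic subformulas suffice and are sometimes necessary. We also show that the basic robust assume-guarantee requirement for a proper coalition is not expressible in rATL.

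## 1 Introduction

Logics for strategic reasoning trade expressiveness against cost. In ATL [1], every strategy quantifier governs a single temporal operator, and model checking takes polynomial time. ATL\* lifts this restriction, and model checking becomes 2ExpTime-complete.

Murano, Neider, and Zimmermann [14] equipped both logics with the five-valued semantics of Tabuada and Neider [18], which grades the violation of a property. They showed that the resulting logics rATL and rATL\* keep these complexities, and that rATL is strictly more expressive than ATL. Their main example, a robust assume-guarantee requirement, is nevertheless written in the expensive logic rATL\*.

This raises the *expressibility problem*: given a specification, is there an equivalent formula in the cheaper logic? It arises in several settings.

*Scenario 1.* A designer has an ATL\* requirement and a model checker for ATL. She needs an exact translation, or a proof that there is none.

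*Scenario 2.* A requirement has an ATL translation and is then made robust. One wants to know whether the robust version has an rATL translation.

*Scenario 3.* A new operator is proposed for a specification language, and one wants to know whether it is redundant. Intuition from branching time is unreliable here: release is redundant in CTL, but not in the original ATL [12].

The difficulty is that a rewriting has no evident size bound. It may use auxiliary subformulas about goals and coalitions that the specification never mentions.

**Our Contribution.** We solve the expressibility problem over finite concurrent game structures for specifications with proper coalitions. If some agent, such as the environment, belongs to none of the coalitions, this restriction only excludes the quantifier for the empty coalition.

- Expressibility in ATL and in rATL is decidable for specifications in ATL\*, rATL\*, and the alternating-time μ-calculus. The same holds for every target logic given by the next operator and finitely many *flat* modalities, which include until, release, and all prefix-independent ω-regular conditions (Theorem 1).
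- For a single strategy quantifier applied to an ω-regular objective, expressibility in ATL with release has an explicit characterization. It can be checked in polynomial time on a deterministic parity automaton (Theorem 2).
- Rewriting an ATL\* formula can require doubly exponentially many distinct strategic subformulas, and never requires more (Theorem 3).

The main idea is to treat a statement "coalition $A$ can force property $Y$ in one step" as a switch. Implications between such statements are acyclic for proper coalitions, so the switches can be set one at a time by modifying the structure. Take two equivalent formulas. A switch that only one of them uses cannot affect the other, and hence affects neither. This lets us eliminate all auxiliary subformulas.

**Related work.** The corresponding questions for CTL go back to Emerson and Halpern [7] and to Clarke and Draghicescu [6]. Maidl [13] characterized the common fragment of LTL and universal CTL, and Bojańczyk [3] proved it decidable. Expressibility on infinite trees is also decidable for the logic EF [4]. We know of no decision procedure for expressibility of CTL\* formulas in full CTL. That problem becomes a special case of ours if the empty coalition is admitted (Section 6).

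For ATL, Harding, Ryan, and Schobbens [10] approximate ATL\* formulas from above and below. Laroussinie, Markey, and Oreiby [12] and Newman and Plummer [15] compare particular extensions of ATL. These works do not give a decision procedure for expressibility.

Closest in spirit are two results for restricted inputs and other targets. Kupferman and Vardi [11] decide which LTL formulas translate into the alternation-free μ-calculus. Facchini, Murlak, and Skrzypczak [8] solve index problems for game automata. Our proofs use automata over concurrent game structures [17] and a voting construction in the style of Pauly [16] and of Goranko and van Drimmelen [9].

## 2 Preliminaries

Fix finite sets $\mathrm{AP}$ of propositions and $Ag$ of at least two agents. A coalition $A\subseteq Ag$ is *proper* if $\emptyset\ne A\ne Ag$.

A *structure* $\mathcal S$ is a finite concurrent game structure. It has a set $St$ of states, labeled by letters from $2^{\mathrm{AP}}$. At every state, each agent picks one of finitely many actions, and the actions jointly determine the successor. We let the action sets depend on the state, which is harmless because actions can be duplicated. Strategies map state histories to actions.

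A coalition *forces* $X\subseteq St$ at $s$ if it has a joint action all of whose completions lead into $X$. Forcing is *superadditive*: if pairwise disjoint coalitions $A_1,\dots,A_k\subseteq B$ force $X_1,\dots,X_k$, then $\bigcap_i X_i$ is nonempty and $B$ forces all its supersets.

A *property* is a class of pairs $(\mathcal S,s)$. It is *valid* if it contains all pairs. We identify a formula with the property it defines. Equivalence always refers to all structures.

### Logics

A *modality* of arity $k$ is an ω-regular language $K$ over $\{0,1\}^k$. The formula $⟪A⟫K(\psi_1,\dots,\psi_k)$ holds if $A$ has strategies such that, on every outcome, the truth values of the $\psi_i$ form a word in $K$. Every ATL\* formula is built from propositions, Boolean connectives, and formulas of this form.

The *residual* of $K$ by a finite word $x$ is $x^{-1}K=\{w\mid xw\in K\}$. We call $K$ *flat* if each of its residuals is empty, universal, or equal to $K$. The modalities $\Diamond$, $\Box$, $\Box\Diamond$, $\Diamond\Box$, until $\mathsf U$, and release $\mathsf R$ are flat.

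For a finite set $\mathcal K$ of flat modalities, the logic $\mathrm{ATL}[\mathcal K]$ has the grammar
$$\psi ::= p\mid\neg\psi\mid\psi\vee\psi\mid ⟪A⟫\bigcirc\psi\mid ⟪A⟫K(\psi,\dots,\psi),$$
where $K\in\mathcal K$ and $A$ is any coalition. Formulas of the last two forms are *strategic*. The original ATL is $\mathrm{ATL}[\Box,\mathsf U]$, ATL with release is $\mathrm{ATL}[\mathsf U,\mathsf R]$, and the until-free ATL of [14] is $\mathrm{ATL}[\Diamond,\Box]$.

We recall the robust semantics of [14], writing $0<1<2<3<4$ for its truth values $0000,0001,0011,0111,1111$.

- Propositions have value $0$ or $4$. Conjunction and disjunction are minimum and maximum.
- The value of $\neg\varphi$ is $0$ if $\varphi$ has value $4$, and $4$ otherwise.
- The value of $\varphi\to\psi$ is $4$ if that of $\varphi$ is at most that of $\psi$. Otherwise it is the value of $\psi$.
- Robust next and eventually take the next value and the maximal future value.
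- Robust always, $\boxdot\varphi$, has value at least $4$, $3$, $2$, or $1$ if $\varphi$ has at least that value always, almost always, infinitely often, or at least once, respectively.
- The quantifier $⟪A⟫$ takes the maximum over the strategies of $A$ of the minimum over their outcomes. The quantifier $⟦A⟧$ takes the minimum of the maximum.

In rATL, quantifiers and temporal operators occur in pairs, as in ATL. In rATL\* they are nested freely. A formula $\varphi$ and a value $t$ specify the property "$\varphi$ has value at least $t$". A property is *expressible in rATL* if it has this form for an rATL formula.

**Lemma 1.** *Every rATL\* specification translates effectively into an ATL\* formula with the same coalitions. A property is expressible in rATL if and only if it is expressible in $\mathrm{ATL}[\Diamond,\Box,\Box\Diamond,\Diamond\Box]$.*

*Proof.* As in [14], each clause above expresses the thresholds of a formula through those of its immediate subformulas. Negation always refers to threshold $4$, and $⟦A⟧$ becomes $\neg⟪A⟫\neg$. For rATL, this produces only next and the four listed modalities.

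For the converse, we inductively build rATL formulas that take only the values $0$ and $4$. Let $\psi$ be such a formula, and put
$$\alpha=⟪A⟫\boxdot\psi,\qquad \beta=⟦A⟧\boxdot\neg\psi.$$
On every path, the values of $\boxdot\psi$ and $\boxdot\neg\psi$ add up to $4$. Hence so do the values of $\alpha$ and $\beta$. It follows that $\neg\neg\alpha$ expresses $⟪A⟫\Box\psi$, that $\neg\neg(\beta\to\alpha)$ expresses $⟪A⟫\Box\Diamond\psi$, and that $\neg(\alpha\to\beta)$ expresses $⟪A⟫\Diamond\Box\psi$. The other cases are immediate. ∎

### Automata

An *automaton* has finitely many states, each with a priority. Its transitions $\delta(q,a)$, for $a\in2^{\mathrm{AP}}$, are positive Boolean combinations of true, false, and *atoms* $\langle A\rangle q'$ and $[A]q'$.

Acceptance is defined by a parity game. From position $(s,q)$, the players evaluate $\delta(q,a)$ for the label $a$ of $s$. Verifier resolves disjunctions and Refuter resolves conjunctions. At an atom, one player, the *proposer*, picks a set that $A$ forces at $s$. The other player picks a state $s'$ in this set, and play continues from $(s',q')$. The proposer is Verifier at $\langle A\rangle q'$ and Refuter at $[A]q'$. The state $q$ *recognizes* the property $\|q\|$ that Verifier wins from $(s,q)$.

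We assume that every state has a dual state, which recognizes the complement. We also replace $\langle Ag\rangle$ by the equivalent $[\emptyset]$, and $[Ag]$ by $\langle\emptyset\rangle$. An automaton is *proper* if all its coalitions are proper.

We use two standard facts.

**Fact 1** ([17], see also [5]). *Automata and formulas of the alternating-time μ-calculus translate effectively into each other, and formulas with proper coalitions yield proper automata. Satisfiability for this calculus is decidable in exponential time, and satisfiable formulas have finite models. Hence equivalence of automata is decidable in elementary time.*

**Fact 2.** *If some positions of a parity game are made terminal and awarded to their original winners, no position changes its winner.*

Fact 2 holds because a winning strategy never leaves its player's winning region.

We also need the usual automaton $\mathcal B_\chi$ for a formula $\chi$. It has a state for every subformula and its negation. Boolean connectives act on transitions, with negation acting by dualization, and $\delta(⟪A⟫\bigcirc\psi,a)=\langle A\rangle\psi$.

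For $\theta=⟪A⟫K(\psi_1,\dots,\psi_k)$, take a deterministic parity automaton for $K$ with initial state $m_0$. For each reachable state $m$, add a state $(\theta,m)$ with the priority of $m$ and with
$$\delta((\theta,m),a)=\bigvee_{b\in\{0,1\}^k}\Big(\bigwedge_{b_i=1}\delta(\psi_i,a)\wedge\bigwedge_{b_i=0}\delta(\neg\psi_i,a)\wedge \mathrm{next}(m\cdot b)\Big).$$
Here $\mathrm{next}(m')$ is true if $m'$ accepts every word, false if it accepts none, and $\langle A\rangle(\theta,m')$ otherwise. Finally, $\delta(\theta,a)=\delta((\theta,m_0),a)$. Thus Verifier announces the truth values of the $\psi_i$, and Refuter either challenges one of them or lets play continue.

If $K$ is flat, every state $(\theta,m')$ that occurs in an atom recognizes $\theta$ itself.

## 3 Deciding Expressibility

An *ability* is a pair $(A,Y)$ of a coalition and a property. It *holds* at $s$ if $A$ forces, at $s$, the set of states satisfying $Y$.

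The ability of the atom $\langle A\rangle q$ is $(A,\|q\|)$, and that of $[A]q$ is $(A,\neg\|q\|)$. In both cases, the proposer wins exactly when the ability holds. We write $\mathrm{Ab}(\mathcal A)$ for the set of abilities with a proper coalition that occur in $\mathcal A$. Abilities are compared semantically, so different atoms may have the same ability.

For $\chi\in\mathrm{ATL}[\mathcal K]$, each strategic subformula with a proper coalition contributes at most one ability to $\mathcal B_\chi$, which we call *its* ability. This is $(A,\psi)$ for $⟪A⟫\bigcirc\psi$, and $(A,\theta)$ for $\theta=⟪A⟫K(\psi_1,\dots,\psi_k)$.

**Theorem 1.** *Given a finite set $\mathcal K$ of flat modalities and a state $q_0$ of a proper automaton $\mathcal A$, it is decidable in elementary time whether $\|q_0\|$ is expressible in $\mathrm{ATL}[\mathcal K]$ over finite concurrent game structures. If it is, one can compute an equivalent formula that uses only coalitions of $\mathcal A$ and has at most $2|\mathrm{Ab}(\mathcal A)|$ distinct strategic subformulas.*

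Together with Lemma 1 and Fact 1, this gives our main application.

**Corollary 1.** *For specifications with proper coalitions in ATL\*, rATL\*, or the alternating-time μ-calculus, expressibility over finite concurrent game structures is decidable for rATL and for each of the three versions of ATL above.*

The proof compares $\mathcal A$ with a second automaton $\mathcal B$, which will come from a hypothetical rewriting and need not be proper. Throughout, we put
$$\mathcal U=\mathrm{Ab}(\mathcal A)\cup\mathrm{Ab}(\mathcal B),\qquad E=\mathrm{Ab}(\mathcal A)\cap\mathrm{Ab}(\mathcal B).$$
A property is *shared* if it is recognized both by a state of $\mathcal A$ and by a state of $\mathcal B$. In particular, $Y$ is shared whenever $(A,Y)\in E$.

### 3.1 Implications Between Abilities

A *family* is a possibly empty collection $(A_1,Y_1),\dots,(A_k,Y_k)$ of abilities from $\mathcal U$ with pairwise disjoint coalitions. It *entails* $(B,Y)\in\mathcal U$ if $\bigcup_i A_i\subseteq B$ and $\bigcap_iY_i\subseteq Y$. It is *contradictory* if $\bigcap_iY_i$ is empty.

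A subset of $\mathcal U$ is *closed* if it contains everything entailed by its families, and *consistent* if it contains no contradictory family. We write $\mathrm{cl}(T)$ for the least closed superset of $T$. The *type* $\mathrm{tp}(s)$ of a state is the set of abilities in $\mathcal U$ that hold there. By superadditivity, every type is closed and consistent.

Define a partial order on $\mathcal U$ by
$$(A,Y)\le(B,Z)\quad\text{iff}\quad A\subsetneq B,\ \text{ or }\ A=B\text{ and }Y\subseteq Z.$$
Since coalitions are nonempty, **an entailed ability is at least as large as every member of the entailing family**. Indeed, if the family has two or more members, each of their coalitions is strictly smaller than that of the conclusion. For a single member the claim is immediate.

Consequently, the union of a closed set and an upward closed set is closed. In particular,
$$\mathrm{cl}(T\cup\{c\})\subseteq \mathrm{cl}(T)\cup\{d\mid d\ge c\}.\tag{1}$$

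### 3.2 Granting and Denying Abilities

A *pinning* $\pi$ of a structure $\mathcal S$ assigns sets $G_s\subseteq P_s\subseteq\mathcal U$ to every state $s$. At $s$, the abilities in $G_s$ are *granted*, those outside $P_s$ are *denied*, and the others are *free*.

The *pinned game* of $\mathcal A$ or $\mathcal B$ is its acceptance game on $\mathcal S$ with two changes.

- At an atom whose ability is granted, the proposer wins immediately. If the ability is denied, the proposer loses immediately.
- At an atom with ability $(\emptyset,Y)$, play always ends, and the proposer wins exactly if $Y$ is valid.

A pair $(G,P)$ is *admissible* if $P$ is closed and every family in $P$ with a member in $G$ is noncontradictory and entails only abilities in $G$. A pinning is admissible if all its pairs are. Such pinnings can be implemented by actual structures.

**Lemma 2 (Realization).** *For every admissible pinning $\pi$ of $\mathcal S$, there is a structure $\mathcal S_\pi$ that contains the states of $\mathcal S$ with their labels and satisfies the following. For both automata, every position over a state of $\mathcal S$ has the same winner in the acceptance game on $\mathcal S_\pi$ as in the pinned game on $\mathcal S$.*

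*Proof.* By taking a finite disjoint union, choose a structure with state set $R$ in which every satisfiable Boolean combination of the properties recognized by $\mathcal A$ and $\mathcal B$ holds somewhere. Write $Y^R$ for the set of states in $R$ that satisfy $Y$. Inclusion and emptiness of such Boolean combinations can then be tested on $R$.

The states of $\mathcal S_\pi$ are $St\uplus R$. Those in $R$ keep their transitions, and hence their properties.

*Promises.* At $s\in St$, we create the following *promises*:

- $(B,Y^R)$ for every granted ability $(B,Y)$;
- $(B,X\cup Y^R)$ for every free ability $(B,Y)$ and every $X\subseteq St$ that $B$ forces at $s$ in $\mathcal S$.

Promises with pairwise disjoint coalitions have a common state. If all of them come from free abilities, superadditivity gives one in $St$. Otherwise admissibility gives one in $R$.

*Transitions.* Number the $n$ states of $\mathcal S_\pi$ by $\mathbb Z_n$. At $s$, each agent votes for one promise or abstains, and also picks an element of $\mathbb Z_n$. A promise is *active* if all members of its coalition vote for it. Active promises have disjoint coalitions, so the intersection $T$ of their sets is nonempty. If no promise is active, $T$ contains all states. The successor is the sum of the chosen elements if this sum lies in $T$, and a fixed element of $T$ otherwise.

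A coalition $C\ne Ag$ now forces a set exactly if that set contains the intersection of some promises with pairwise disjoint coalitions inside $C$. For one direction, the members of these coalitions vote accordingly. For the other, the agents outside $C$ can abstain, and one of them can steer the sum to any element of $T$.

*Claim.* For $(C,Y)\in\mathcal U$ and $X\subseteq St$, the coalition $C$ forces $X\cup Y^R$ at $s$ in $\mathcal S_\pi$ if and only if either $(C,Y)$ is granted, or it is free and $C$ forces $X$ at $s$ in $\mathcal S$.

The direction from right to left uses a single promise. Conversely, take promises witnessing that $C$ forces $X\cup Y^R$. Their parts in $R$ show that the underlying abilities entail $(C,Y)$, so $(C,Y)\in P_s$. If one of these abilities is granted, then so is $(C,Y)$, by admissibility. Otherwise their parts in $St$ show, by superadditivity, that $C$ forces $X$ in $\mathcal S$. This proves the claim.

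*The games.* Using Fact 2, make all positions over $R$ terminal. Consider an atom over $s$ with ability $(C,Y)\in\mathcal U$. Among the states of $R$, the proposer wins at exactly those in $Y^R$. We may therefore restrict the proposer to sets $X\cup Y^R$ with $X\subseteq St$, and the opponent to answers in $X$. By the claim, the proposer can take $X=\emptyset$ if the ability is granted, has no such move if it is denied, and has exactly the moves of $\mathcal S$ if it is free.

Finally, the empty coalition forces only $St\uplus R$ at $s$. So $(\emptyset,Y)$ holds at $s$ exactly if $Y$ is valid, and Fact 2 lets us make these atoms terminal too. The resulting game is the pinned game. ∎

We write $\mathrm{tp}_\pi(s)$ for the type of $s$ in $\mathcal S_\pi$. By Lemma 2, $G_s\subseteq\mathrm{tp}_\pi(s)\subseteq P_s$.

A pinning is *faithful* if, at every state, each granted ability in $E$ holds in $\mathcal S$ and each denied ability in $E$ fails in $\mathcal S$. Faithfulness places no condition on the other abilities.

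**Lemma 3 (Transfer).** *Let $\pi$ be admissible and faithful. At every $s\in St$, each shared property has the same truth value in $\mathcal S$ and in $\mathcal S_\pi$. Moreover, $\mathrm{tp}_\pi(s)\cap E=\mathrm{tp}(s)\cap E$.*

*Proof.* Start with the pinning that leaves all abilities free. It is admissible. Since $\mathcal A$ is proper, its pinned game is its ordinary game, so the first assertion holds for this pinning by Lemma 2.

Extend $\le$ to a linear order and treat the states one after another. At $s$, first deny the abilities outside $P_s$ one at a time, in increasing order. Then grant those in $G_s$ one at a time, in decreasing order.

Every intermediate pinning is admissible. In the first stage, nothing is granted at $s$, and the abilities not yet denied form the union of $P_s$ and an upward closed set. This union is closed. In the second stage, the granted abilities form the intersection of $G_s$ with an upward closed set. A family in $P_s$ with a member in this intersection is noncontradictory, and everything it entails lies in both sets.

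Suppose that the first assertion holds before a step that pins $d$ at $s$. There are three cases.

- If $d\notin\mathrm{Ab}(\mathcal A)$, the pinned game of $\mathcal A$ does not change.
- If $d\notin\mathrm{Ab}(\mathcal B)$, the pinned game of $\mathcal B$ does not change.
- If $d=(B,Y)\in E$, then $Y$ is shared and still has its original truth values. So before the step, the proposer wins at an atom over $s$ with ability $d$ exactly if $d$ holds at $s$ in $\mathcal S$. By faithfulness, the step awards these positions to their current winners. By Fact 2, no winner changes.

In each case, all winners are preserved for at least one of the two automata. By Lemma 2, that automaton determines the truth values of all shared properties before and after the step. This proves the first assertion.

The second assertion follows from faithfulness for pinned abilities, and from the first assertion and Lemma 2 for free ones. ∎

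### 3.3 Eliminating Auxiliary Subformulas

For a set $D$ of abilities, a *$D$-guard* is a Boolean combination of propositions and abilities in $D$.

**Lemma 4.** *Every shared property is equivalent to an $E$-guard.*

*Proof.* Given $\mathcal S$, put $G_s=\emptyset$ and $P_s=\mathrm{cl}(\mathrm{tp}(s)\cap E)$. This pinning is admissible and faithful. The set $\mathrm{tp}_\pi(s)$ is closed, lies within $P_s$, and contains $\mathrm{tp}(s)\cap E$ by Lemma 3. Hence it equals $P_s$.

The transitions of $\mathcal A$ determine the truth of a shared property at a state from its label and type. By Lemma 3, its truth at $s$ in $\mathcal S$ is therefore a function of the label and of $\mathrm{tp}(s)\cap E$. This function does not depend on $\mathcal S$. ∎

Lemma 4 concerns a single step of a play. The next lemma deals with infinite behavior.

**Lemma 5.** *Let $\theta=⟪A⟫K(\psi_1,\dots,\psi_k)$ be in $\mathrm{ATL}[\mathcal K]$, and let $\mathcal B=\mathcal B_\theta$. Suppose that $c=(A,\theta)$ belongs to $E$ and is not the ability of a strict subformula of $\theta$. Then there are $(E\setminus\{c\})$-guards $\gamma_1,\dots,\gamma_k$ such that*
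$$\theta\equiv⟪A⟫K(\gamma_1,\dots,\gamma_k).$$

*Proof.* Let $E^-=E\setminus\{c\}$. We construct a pinning that leaves $c$ free and makes all other abilities functions of those in $E^-$.

For every set $e$ that is the intersection of some type with $E^-$, put $P(e)=\mathrm{cl}(e\cup\{c\})$. Choose a set $W(e)$ that is maximal among the closed and consistent subsets of $P(e)$ whose intersection with $E^-$ is $e$. Such subsets exist: $\mathrm{cl}(e)$ is one, because it lies within a type that induces $e$. Put
$$G(e)=\{d\in W(e)\mid d>c\}.$$
These choices do not depend on any structure. Given $\mathcal S$, let $\pi$ assign $(G(e),P(e))$ to $s$, where $e=\mathrm{tp}(s)\cap E^-$.

*The pinning is admissible.* Take a family in $P(e)$ with a member $d\in G(e)$. The coalition of $d$ contains $A$. The other members therefore have coalitions disjoint from $A$, so none of them is $\ge c$. By (1), they lie in $\mathrm{cl}(e)\subseteq W(e)$. Thus the whole family lies in $W(e)$ and is not contradictory. Everything it entails lies in $W(e)$ and is at least $d$, hence lies in $G(e)$.

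*The pinning is faithful.* The ability $c$ is free. A granted ability of $E^-$ lies in $W(e)\cap E^-=e$, and a denied one lies outside $e$.

*The other abilities are determined by $e$.* We claim that
$$\mathrm{tp}_\pi(s)\setminus\{c\}=W(e)\setminus\{c\}.\tag{2}$$
By Lemma 3, $\mathrm{tp}_\pi(s)$ is a closed and consistent subset of $P(e)$ whose intersection with $E^-$ is $e$. It contains $\mathrm{cl}(e)\cup G(e)$, and hence $W(e)\setminus\{c\}$ by (1). If $c\in W(e)$, then $W(e)=P(e)$, and (2) follows. If $c\notin W(e)$, then $\mathrm{tp}_\pi(s)$ contains $W(e)$, and maximality gives equality.

*The guards.* The transition of $\psi_i$ involves only abilities other than $c$. At $s$ in $\mathcal S_\pi$, those with a proper coalition are determined by (2), and those with the empty coalition have fixed values. So the truth of $\psi_i$ at $s$ in $\mathcal S_\pi$ is a function of the label of $s$ and of $e$, independent of $\mathcal S$. Let $\gamma_i$ be an $E^-$-guard for this function.

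In the pinned game of $\mathcal B$, use Fact 2 to end play whenever Refuter challenges the announced value of some $\psi_i$. The winner is given by the value of $\gamma_i$ in $\mathcal S$. All remaining atoms have the ability $c$, which is free everywhere. What remains is thus the game for $⟪A⟫K(\gamma_1,\dots,\gamma_k)$ on $\mathcal S$. Since $\theta$ is shared, Lemmas 2 and 3 give
$$\mathcal S,s\models⟪A⟫K(\gamma_1,\dots,\gamma_k)\iff\mathcal S_\pi,s\models\theta\iff\mathcal S,s\models\theta.\qquad ∎$$

*Proof of Theorem 1.* The algorithm starts with $D=\emptyset$. As long as possible, it adds to $D$ an ability $(A,Y)\in\mathrm{Ab}(\mathcal A)$ such that $Y$ is equivalent to

1. a $D$-guard, or
2. a formula $⟪A⟫K(\gamma_1,\dots,\gamma_k)$ with $K\in\mathcal K$ and $D$-guards $\gamma_i$.

It answers "yes" exactly if $\|q_0\|$ is equivalent to a $D$-guard for the final set $D$.

*Effectiveness.* There are at most $|\mathrm{Ab}(\mathcal A)|$ additions. Up to propositional equivalence, there are doubly exponentially many guards. Each guard can be written as a transition over the atoms of $\mathcal A$ and their duals, so the construction of Section 2 gives an automaton for every candidate. By Fact 1, all tests take elementary time.

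*Soundness.* By induction on the order of addition, for every $(A,Y)\in D$ the property $Y$ is defined by some $\chi_Y\in\mathrm{ATL}[\mathcal K]$. The ability itself is then expressed by $⟪A⟫\bigcirc\chi_Y$. Each addition creates at most two strategic subformulas, both with coalition $A$. A positive answer therefore yields a formula as required.

*Completeness.* Suppose that $\chi\in\mathrm{ATL}[\mathcal K]$ defines $\|q_0\|$. We show by induction on the strategic subformulas $\theta$ of $\chi$ that, if the ability $c$ of $\theta$ lies in $\mathrm{Ab}(\mathcal A)$, then it lies in the final set $D$.

If a strict subformula of $\theta$ has the same ability, the induction hypothesis applies. Otherwise there are two cases.

- If $\theta=⟪A⟫\bigcirc\psi$, take $\mathcal B=\mathcal B_\psi$. Then $\psi$ is shared, and $E\subseteq D$ by induction. By Lemma 4, rule 1 applies to $c$.
- If $\theta=⟪A⟫K(\psi_1,\dots,\psi_k)$, take $\mathcal B=\mathcal B_\theta$. Then $E\setminus\{c\}\subseteq D$ by induction. By Lemma 5, rule 2 applies to $c$.

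Finally, take $\mathcal B=\mathcal B_\chi$. Then $E\subseteq D$ and $\|q_0\|$ is shared. By Lemma 4, the algorithm answers "yes". ∎

## 4 Single Objectives and Succinctness

We now consider specifications $⟪A⟫L$, where $A$ is proper and $L$ is an ω-regular language over $2^{\mathrm{AP}}$.

The *residual graph* of $L$ has the residuals of $L$ as vertices, with an edge from $N$ to $a^{-1}N$ for each letter $a$. Let $\Gamma_N=\{a\mid a^{-1}N=N\}$ be the set of loop letters at $N$. A residual is *nontrivial* if it is neither empty nor universal.

Put $c_N=(A,⟪A⟫N)$. Distinct residuals give distinct abilities, because they differ on an ultimately periodic word, and such a word is spelled by a structure with a single path.

**Theorem 2.** *Let $A$ be proper and $L$ be ω-regular. If $⟪A⟫L$ is expressible in $\mathrm{ATL}[\mathcal K]$ for a finite set $\mathcal K$ of flat modalities, then:*

1. *the residual graph of $L$ has no cycles other than self-loops;*
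2. *for every residual $N$, the set $N\cap\Gamma_N^\omega$ is empty, equals $\Gamma_N^\omega$, or equals $h^{-1}(K)$ for some $K\in\mathcal K$ and some letter-to-letter map $h$ with $h(a)^{-1}K=K$ for all $a\in\Gamma_N$.*

*Moreover, $⟪A⟫L$ is expressible in $\mathrm{ATL}[\mathsf U,\mathsf R]$ if and only if condition 1 holds and every $N\cap\Gamma_N^\omega$ is empty or equals $\Gamma_N^\omega$. This can be checked in polynomial time from a deterministic parity automaton for $L$.*

As $\mathcal A$, we use a deterministic parity automaton for the objective, with transitions $\delta(m,a)=\langle A\rangle(m\cdot a)$.

We first construct pinnings that isolate a single ability. Let $c=(A,Y)\in\mathcal U$, where $Y$ is neither empty nor valid, and put
$$P=\mathrm{cl}(\{c\}),\qquad G=P\setminus\{c\}.\tag{3}$$
The ability $c$ belongs to some types but not to all, as states with a single successor show. Hence $P$ is consistent and $c\notin\mathrm{cl}(\emptyset)$.

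A family in $P$ that entails $c$ has only members $\le c$. By (1), each of them is $c$ or lies in $\mathrm{cl}(\emptyset)$. So $c$ must be a member, and by disjointness it is the only one. It follows that the pairs $(P,P)$, $(G,G)$, and $(G,P)$ are all admissible.

**Lemma 6.** *Let $A$ be proper, let $\chi\in\mathrm{ATL}[\mathcal K]$ be equivalent to $⟪A⟫L$, and let $N=x^{-1}L$ be nontrivial with $x$ nonempty. Then $c_N$ is the ability of a subformula of $\chi$.*

*Proof.* Take $\mathcal B=\mathcal B_\chi$ and use (3) with $c=c_N$. Let $\mathcal S$ be a path spelling $x$, with a loop at its last state. Consider the two pinnings that assign $(P,P)$ and $(G,G)$, respectively, to the last state and leave everything free elsewhere.

From the first state, the pinned game of $\mathcal A$ follows the path and reaches an atom with ability $c_N$ at the last state. So the two pinnings give different winners. By Lemma 2, they also give different winners for $\mathcal B$. They differ only in $c_N$, so $c_N\in\mathrm{Ab}(\mathcal B)$. ∎

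*Proof of Theorem 2.* Let $\chi$ express $⟪A⟫L$. Trivial residuals are sinks and satisfy condition 2. Every residual on a cycle is the residual of a nonempty word. It therefore suffices to consider the residuals $N$ covered by Lemma 6. For each of them, choose a smallest subformula $\theta_N$ of $\chi$ with ability $c_N$.

Either $\theta_N$ is equivalent to $⟪A⟫N$, or it is a next formula whose argument is. Apply Lemma 6 to that formula. For every nontrivial successor $N'\ne N$, some strict subformula of $\theta_N$ has ability $c_{N'}$. So $\theta_{N'}$ is smaller than $\theta_N$, which proves condition 1.

For condition 2, assume $\Gamma_N\neq\emptyset$. Then $\theta_N$ is not a next formula, since Lemma 6 would find the ability $c_N$ inside its argument. Thus
$$\theta_N=⟪A⟫K(\psi_1,\dots,\psi_k)\equiv⟪A⟫N.$$
Take $\mathcal A$ for $⟪A⟫N$ and $\mathcal B=\mathcal B_{\theta_N}$. Let $\mathcal S$ spell an ultimately periodic word $w\in\Gamma_N^\omega$. Assign to every state the pair $(G,P)$ from (3), with $c=c_N$.

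Only $c_N$ is free. Verifier wins the pinned game of $\mathcal A$ exactly if $w\in N$, because every atom encountered has ability $c_N$. In the pinned game of $\mathcal B$, the values of the $\psi_i$ are a fixed function $h$ of the current letter. So Verifier wins it exactly if $h(w)\in K$.

By Lemma 2, the ω-regular languages $N\cap\Gamma_N^\omega$ and $h^{-1}(K)$ agree on ultimately periodic words, and are therefore equal. If some $h(a)^{-1}K$ is empty or universal, then $N\cap\Gamma_N^\omega=a^{-1}(N\cap\Gamma_N^\omega)$ is empty or equals $\Gamma_N^\omega$. Since $K$ is flat, this proves condition 2.

On their loop letters, until rejects every word and release accepts every word. Hence the stated criterion is necessary for $\mathrm{ATL}[\mathsf U,\mathsf R]$. For sufficiency, define formulas $\chi_N$ backwards along the residual graph, using
$$\mathrm{exit}_N=\bigvee_{a\notin\Gamma_N}\big(a\wedge⟪A⟫\bigcirc\chi_{a^{-1}N}\big).$$
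Put $\chi_N=⟪A⟫(\Gamma_N\,\mathsf U\,\mathrm{exit}_N)$ if $N\cap\Gamma_N^\omega$ is empty. Otherwise use weak until $\mathsf W$, which is an instance of release. A strategy enforces $N$ exactly if it wins the plays that stay in $\Gamma_N$ and enforces the appropriate residual after the first other letter. Hence $\chi_N\equiv⟪A⟫N$.

The criterion only requires equivalence and emptiness tests for deterministic parity automata, which take polynomial time. ∎

Lemma 6 also shows that the size bound of Theorem 1 has the right order of growth.

**Theorem 3.** *If an ATL\* formula with proper coalitions is expressible in $\mathrm{ATL}[\mathcal K]$, then it is expressible with at most doubly exponentially many distinct strategic subformulas. Conversely, for proper $A$ and $n\ge1$, the formula*
$$\varphi_n=⟪A⟫\Diamond\bigwedge_{i=1}^{2n}(p_i\vee\Diamond q_i)$$
*over $4n$ propositions is expressible in $\mathrm{ATL}[\Diamond]$. For every finite set $\mathcal K$ of flat modalities, each equivalent $\mathrm{ATL}[\mathcal K]$ formula has at least $2^{2^n}$ distinct strategic subformulas.*

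*Proof.* The upper bound follows from Theorem 1, since LTL formulas have deterministic parity automata of doubly exponential size.

Let $L$ be the objective of $\varphi_n$. Objectives of this form were used by Alur and La Torre [2] to prove lower bounds for deterministic automata. The language $L$ is closed under inserting letters. So its residuals grow along edges, and its residual graph has no cycles other than self-loops. Moreover, every word in $L$ has a prefix with universal residual.

Put $\chi_N=\mathrm{true}$ for the universal residual, and $\chi_N=⟪A⟫\Diamond\,\mathrm{exit}_N$ otherwise. A strategy enforcing a non-universal $N$ reaches $\mathrm{exit}_N$ at the first letter outside $\Gamma_N$. Conversely, reaching $\mathrm{exit}_N$ suffices to enforce $N$, by closure under insertion. This proves expressibility.

For the lower bound, let $\mathcal I$ be a collection of $n$-element subsets of $\{1,\dots,2n\}$. Let $x_{\mathcal I}$ consist of the letter $\emptyset$ followed by the letters $\{p_i\mid i\notin I\}$ for $I\in\mathcal I$. For $|J|=n$, we have
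$$x_{\mathcal I}\,\{q_i\mid i\in J\}\,\emptyset^\omega\in L\iff J\in\mathcal I.$$
This gives $2^{\binom{2n}{n}}\ge2^{2^n}$ distinct residuals. All of them are nonempty and omit $\emptyset^\omega$. By Lemma 6, each requires its own strategic subformula. ∎

## 5 A Practical Example

Consider a single-quantifier version of the smart grid requirement of [14]. The utility companies form a proper coalition $A$. The proposition $p$ says that all consumers respect their limits, and $q$ says that the grid is stable.

The classical requirement is $⟪A⟫(\Box p\to\Box q)$. Its objective has three residuals: itself, $\Diamond\neg p$, and the universal language. It meets the criterion of Theorem 2, and is equivalent to
$$⟪A⟫\big((p\wedge q)\ \mathsf W\ ⟪A⟫\Diamond\neg p\big).$$

The robust requirement says that $⟪A⟫(\boxdot p\to\boxdot q)$ has the top truth value. Let $N$ be the residual of its objective after a prefix containing all four letters. From then on, both invariants have values in $\{1,2,3\}$ that depend only on limit behavior. So every letter is a loop letter of $N$. The residual $N$

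- accepts $\{p,q\}^\omega$,
- rejects $(\{p,q\}\{p\})^\omega$, and
- accepts $(\{p,q\}\{p\}\{q\}\,\emptyset)^\omega$.

The sets of recurring letters increase along this list. A language $h^{-1}(\Box\Diamond)$ is preserved when this set grows, and a language $h^{-1}(\Diamond\Box)$ is preserved when it shrinks. The modalities $\Diamond$ and $\Box$ are trivial on their loop letters. So condition 2 of Theorem 2 fails for these four modalities.

By Lemma 1, **the robust assume-guarantee requirement is not expressible in rATL**, whichever coalitions and nesting one uses. The same argument shows that adding classical until and release does not help.

Finally, consider the recovery requirement $⟪A⟫\Box(p\to\Diamond q)$. Its objective has two residuals on a common cycle, according to whether a request is pending. It is therefore not expressible with any finite set of flat modalities. For the empty coalition, the same requirement is the familiar CTL formula $\forall\Box(p\to\forall\Diamond q)$. Thus properness cannot be dropped from Theorem 2.

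## 6 Discussion and Future Work

For specifications with proper coalitions, we have shown how to decide expressibility in ATL and rATL over finite concurrent game structures, and how to compute a rewriting when one exists. Auxiliary goals and additional coalitions never make such a specification expressible.

Admitting the empty coalition would include the problem of deciding whether a CTL\* formula is expressible in CTL. To see this, read the universal path quantifier as $⟪\emptyset⟫$. An equivalent CTL formula is already in $\mathrm{ATL}[\mathsf U,\mathsf R]$. Conversely, an equivalent formula of $\mathrm{ATL}[\mathsf U,\mathsf R]$ becomes a CTL formula on structures where one agent makes all choices. Our proof breaks down at the order of Section 3.1: the empty coalition forces $Y\cap Z$ exactly if it forces both $Y$ and $Z$, so implications between its abilities are cyclic.

Several questions remain open. We have not determined the exact complexity of the expressibility problem. Lemma 2 uses concurrent moves and an unbounded number of actions, so our results do not cover equivalence over turn-based structures alone. Lemma 5 uses flatness to leave a single ability free. Extending it to several interdependent abilities would be a step towards deciding expressibility in ATL\* and in the alternation-free μ-calculus.
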